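# Clustering three equal groups near the threshold: the best split in two beats the best equal split in three

Claude

*Autonomous unpublished manuscript*

## Abstract

When a sample consists of three groups, one expects a search over three-group partitions to recover more than a method that first splits the sample in two. We prove that the opposite happens just above the spectral threshold. We consider three groups of equal size with arbitrary means, noise with independent sub-Gaussian principal components, and an effective dimension much larger than the sample size $n\to\infty$. Partitions exactly maximize the U-statistic $B_n$ with squared Euclidean distance. Let the signal-to-noise ratio be $1+\varepsilon$, with $0<\varepsilon\le1$. The best partition into three groups of equal size, which is the maximum likelihood estimator for spherical Gaussian noise, has adjusted Rand index at most $C\varepsilon^2$. The best partition into two groups of any sizes has index at least $c\,\varepsilon^{3/2}$, and so does each of its three-group refinements. For small $\varepsilon$ the nested method is therefore more accurate, by a factor that diverges as $\varepsilon\to0$. The loss comes from an atom at zero in the order parameter of the three-state Potts spin glass, which we establish by a reflection argument.

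## 1 Introduction

A sample can be divided into several groups in two ways. A nested method splits it in two and then splits the parts again. A non-nested method optimizes over partitions with the desired number of groups. For high dimension, low sample size (HDLSS) data, Valk and Cybis (2020) built a nested method on the U-statistic $B_n$. Bello, Valk and Cybis (2021) proposed a non-nested version for three groups, and their simulations favour it over the nested one when three groups are present. We ask whether this advantage persists when the groups are barely detectable.

Existing theory does not settle the question. Sharp conditions for exact recovery are known (Ndaoud, 2022; Chen and Yang, 2021), but they concern much stronger signals. For weak signals there is a spectral threshold, which we normalize to $\lambda=1$ (Lesieur et al., 2016). Banks et al. (2018) and Even, Giraud and Verzelen (2024) show that exhaustive search can succeed below it when the number of groups is large. Their bounds lose constant factors, so they cannot compare two groups with three.

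Physics gives sharper predictions for two true groups. Maximum likelihood should have threshold exactly $1$ (Toulouse, 1980; Javanmard, Montanari and Ricci-Tersenghi, 2016). Its behaviour there is governed by the $|h|^{10/3}$ term that Parisi and Toulouse (1980) predicted for the Sherrington–Kirkpatrick (SK) model in a weak field $h$. See W.-K. Chen (2014) and Pei (2026) for rigorous work on this phase boundary. We know of no result that gives the accuracy of three-group maximum likelihood near the threshold.

We study three true groups of equal size, with means in any configuration, under the HDLSS model of Section 2.1. Let $\hat\pi_3$ maximize $B_n$ over partitions into three groups of equal size. This search is given both the correct number of groups and their correct sizes. Let $\hat\pi_2$ maximize $B_n$ over partitions into two groups of any sizes. For $\lambda=1+\varepsilon$ with $0<\varepsilon\le 1$, we prove that the adjusted Rand index (ARI) satisfies
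$$
\operatorname{ARI}(\hat\pi_3)\le C\varepsilon^{2},\qquad \operatorname{ARI}(\hat\pi_2)\ge c\,\varepsilon^{3/2}
$$
with probability tending to one. The constants are universal, and the second bound survives any further split into three groups.

The main contributions are the first bound and the resulting comparison. The exponent in the second bound is the one that the physics prediction suggests. Its proof uses the recent theorem that the zero-temperature SK order parameter has full support (H.-B. Chen, 2026, building on Lopatto, 2026). The first bound does not use that theorem.

Section 2 introduces the model, reduces it to a Gaussian problem, and bounds the price that a partition pays for agreeing with the truth. Section 3 treats three-group partitions and Section 4 treats two-group partitions. Section 5 compares them, and Section 6 discusses the scope of the results.

## 2 Methods

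Throughout, $c$ and $C$ are positive constants that may change from line to line. They are universal except in the proof of Lemma 2.1. For matrices and tensors, $\|\cdot\|$ is the Frobenius norm.

### 2.1 The model and the statistic $B_n$

Let $n$ be a multiple of $3$. We observe
$$
\mathbf X_i=\boldsymbol\mu_{g(i)}+\mathbf Z_i\in\mathbb R^L,\qquad i=1,\dots,n,
$$
where each label $g(i)\in\{0,1,2\}$ occurs $n/3$ times. The noise is $\mathbf Z_i=O(\sqrt{\omega_1}\xi_{i1},\dots,\sqrt{\omega_L}\xi_{iL})^\top$, with $O$ orthogonal. The $\xi_{il}$ are independent, with mean zero, variance one and uniformly bounded sub-Gaussian norms. This includes Gaussian noise with a general covariance matrix.

All parameters may depend on $n$. Put $V=\sum_l\omega_l^2$, and let $\Gamma=\frac13\sum_g(\boldsymbol\mu_g-\bar{\boldsymbol\mu})(\boldsymbol\mu_g-\bar{\boldsymbol\mu})^\top$ be the between-group covariance. We assume that, as $n\to\infty$,
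$$
\frac{n\max_l\omega_l^2}{V}\to0,\qquad \sqrt{\frac nV}\,\|\Gamma\|_{\rm op}\to\lambda\in[0,\infty).\tag{1}
$$
For spherical noise the first condition is $L/n\to\infty$.

Consider a partition $\pi$ with group sizes $n_a\ge2$. Let $U^{(a)}$ and $U^{(a,b)}$ be the average squared Euclidean distances within group $a$ and between groups $a$ and $b$. Then
$$
B_n(\pi)=\sum_{a<b}\frac{n_an_b}{n(n-1)}\big\{2U^{(a,b)}-U^{(a)}-U^{(b)}\big\},\qquad T(\pi):=\frac{(n-1)B_n(\pi)}{4\sqrt{nV}} .
$$

Let $\Pi_2$ be the set of partitions into two groups of sizes at least $2$. Let $\Pi_3$ be the set of partitions into three groups of size $n/3$. We write $\hat\pi_k$ for a maximizer of $B_n$ over $\Pi_k$. All our results also hold for any partition whose value of $T$ is within $o_P(1)$ of the maximum.

On $\Pi_3$, maximizing $B_n$ is the same as minimizing the within-group sum of squares. For spherical Gaussian noise, $\hat\pi_3$ is therefore the maximum likelihood estimator of the partition.

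Identify $\mathbb R^2$ with $\mathbb C$. Put $\vartheta=e^{2\pi \mathrm i/3}$, $v_j=\sqrt2\,\vartheta^j$ and $y_i=v_{g(i)}$. We encode $\pi\in\Pi_k$ by vectors $s_1,\dots,s_n\in\mathbb R^d$, where $d=k-1$:

- For three groups, $s_i=v_a$ on group $a$.
- For two groups with proportions $p$ and $1-p$, $s_i$ equals $\sqrt{(1-p)/p}$ on the first and $-\sqrt{p/(1-p)}$ on the second.

In both cases the $s_i$ have empirical mean $0$ and covariance $I_d$. Also, $\langle s_i,s_j\rangle$ equals $n/n_a-1$ within group $a$ and $-1$ between groups. Agreement with the truth is measured by
$$
M=M(\pi)=\frac1n\sum_i s_iy_i^\top,\qquad \|M\|^2\le d .
$$

Let $p_{ag}$ be the proportion of observations that lie in group $a$ and have true label $g$, and let $p_a=n_a/n$. The definitions of $M$ and of the ARI (Hubert and Arabie, 1985) give
$$
\|M\|^2=3\sum_{a,g}\frac{(p_{ag}-p_a/3)^2}{p_a},\qquad
\operatorname{ARI}(\pi)=\frac{6\sum_{a,g}(p_{ag}-p_a/3)^2}{1+\sum_ap_a^2}+O(1/n).\tag{2}
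$$
The second formula holds for every partition. On $\Pi_3$ it reads $\operatorname{ARI}=\|M\|^2/2+O(1/n)$.

### 2.2 Gaussian approximation of $B_n$

By translation and scaling we may assume that $\bar{\boldsymbol\mu}=0$ and $\max_l\omega_l=1$. There is then a positive semidefinite $2\times2$ matrix $\Lambda_n$ such that
$$
\sqrt{n/V}\,\langle\boldsymbol\mu_g,\boldsymbol\mu_{g'}\rangle=v_g^\top\Lambda_nv_{g'} .
$$
Passing to subsequences, we may assume that $\Lambda_n\to\Lambda$. The largest eigenvalue of $\Lambda$ is $\lambda$. With independent standard normal variables $J_{ij}$, define
$$
N(\pi)=\frac1{2n\sqrt{nV}}\sum_{i\ne j}\langle s_i,s_j\rangle\langle\mathbf Z_i,\mathbf Z_j\rangle,\qquad
H(s)=\frac1{\sqrt{2n}}\sum_{i,j}J_{ij}\langle s_i,s_j\rangle .
$$

**Lemma 2.1.** *Let $k\in\{2,3\}$.*

*(i) Uniformly over $\Pi_k$, $\;T=N+\frac12\operatorname{tr}(M\Lambda M^\top)+o_P(1)$.*

*(ii) For any deterministic nonempty $\Pi\subset\Pi_k$ and deterministic $D:\Pi\to\mathbb R$, both of which may depend on $n$,*
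$$
\max_\Pi\,(N+D)-\max_\Pi\,(H/n+D)\to0\quad\text{in probability}.
$$

*Proof.* (i) Write $B_n=\binom n2^{-1}\sum_{i<j}\eta_{ij}|\mathbf X_i-\mathbf X_j|^2$. Here $\eta_{ij}=1$ between groups and $\eta_{ij}=-(n-n_a)/(n_a-1)$ within group $a$. The rows of $\eta$ sum to zero, so
$$
T=-\frac1{2n}\sum_{i\ne j}\eta_{ij}G_{ij},\qquad G_{ij}=\frac{\langle\mathbf X_i,\mathbf X_j\rangle}{\sqrt{nV}} .
$$
The difference $-\eta_{ij}-\langle s_i,s_j\rangle$ is $0$ between groups and $(n-n_a)/\{n_a(n_a-1)\}$ within group $a$. Replacing $-\eta_{ij}$ by $\langle s_i,s_j\rangle$ thus changes $T$ by at most $\max_{i\ne j}|G_{ij}|$. This is $o_P(1)$ by Bernstein's inequality.

Now expand $G_{ij}$. The noise term gives $N$, and the mean term gives $\frac12\operatorname{tr}(M\Lambda_nM^\top)+O(1/n)$. The matrix of cross terms has expected squared norm $O(\sqrt{n/V})$. Since $\|(\langle s_i,s_j\rangle)_{ij}\|=n\sqrt d$, the cross terms contribute $o_P(1)$ uniformly.

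(ii) We use Lindeberg's method, as in Carmona and Hu (2006). Write $nN=\sum_lR_l$, where
$$
R_l(\pi)=\frac{\omega_l}{\sqrt{nV}}\sum_{i<j}\langle s_i,s_j\rangle\,\xi_{il}\xi_{jl}.
$$
Define $\tilde R_l$ by replacing the products $\xi_{il}\xi_{jl}$ with independent standard normal variables. The two processes have the same mean and covariance. By the Hanson–Wright inequality, $R_l(\pi)$ and $\tilde R_l(\pi)$ have sub-exponential norm at most $C\delta_l$, where $\delta_l=\omega_l\sqrt{n/V}$. Note that $\sum_l\delta_l^2=n$ and $\max_l\delta_l\to0$.

Fix $\beta>0$ and let $F=\beta^{-1}\log\sum_\Pi\exp\{\beta(\sum_lR_l+nD)\}$. Replace the $R_l$ by the $\tilde R_l$ one at a time. At step $l$,
$$
F=F_l+\beta^{-1}\log\langle e^{\beta R_l}\rangle_l ,
$$
where $F_l$ and the Gibbs average $\langle\cdot\rangle_l$ are independent of $R_l$. For $\theta\in[0,1]$, the third derivative of $\theta\mapsto\log\langle e^{\theta\beta R_l}\rangle_l$ is bounded by $C\beta^3\langle|R_l|^3e^{2\beta|R_l|}\rangle_l$. For large $n$ this has mean at most $C\beta^3\delta_l^3$, and the same holds for $\tilde R_l$. So $\mathbb EF$ changes in total by at most $C\beta^2\sum_l\delta_l^3=o(n)$.

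Moreover $|F-F_l|\le\langle|R_l|e^{\beta|R_l|}\rangle_l$. The Efron–Stein inequality then gives $\operatorname{Var}F\le Cn$ in both models. The process $\sum_l\tilde R_l$ has the law of $H$ without its diagonal terms, and those terms are uniformly $o_P(n)$. Finally, $F/n$ is within $\beta^{-1}\log3$ of the corresponding maximum. Let $n\to\infty$ and then $\beta\to\infty$. ∎

### 2.3 The Parisi functional

Let $\mathcal U$ be the set of bounded, nondecreasing, right-continuous functions $\gamma:[0,1)\to[0,\infty)$. For a convex Lipschitz function $f$ on $\mathbb R^d$, let $\Phi$ solve
$$
\partial_t\Phi+\tfrac12\Delta\Phi+\tfrac12\gamma(t)|\nabla\Phi|^2=0,\qquad\Phi(1,\cdot)=f.\tag{3}
$$
Let $W$ be a standard Brownian motion in $\mathbb R^d$. We use the following standard properties (Auffinger and Chen, 2015, 2017; Jagannath and Tobasco, 2016; H.-B. Chen, 2023, for vector spins).

**(A1)** With the supremum taken over bounded progressively measurable controls $\alpha$,
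$$
\Phi(t,x)=\sup_\alpha\mathbb E\Big[f\Big(x+\int_t^1\gamma\alpha\,dr+W_1-W_t\Big)-\frac12\int_t^1\gamma|\alpha|^2dr\Big].
$$
The optimal control is the martingale $\nabla\Phi(r,X_r)$, where $dX_r=\gamma\nabla\Phi(r,X_r)\,dr+dW_r$. Thus $\Phi(t,\cdot)$ is convex and inherits the Lipschitz bound of $f$. Also, $\Phi$ is monotone in $f$ and Lipschitz in $\gamma\in L^1$. Where $\gamma$ is a positive constant, $e^{\gamma\Phi}$ solves the backward heat equation.

**(A2)** If $t_1<t_2<1$, each spatial derivative of positive order is bounded on $[0,t_1]\times\mathbb R^d$. The bound depends only on the order, on $t_2-t_1$, and on upper bounds for $\gamma(t_2)$ and the Lipschitz constant of $f$. This is the interior estimate for the heat equation, iterated from the gradient bound.

**(A3)** Let $X_0=0$ and $u(t)=\mathbb E|\nabla\Phi(t,X_t)|^2$. Itô's formula gives, for almost every $t$,
$$
u'=\mathbb E\|\nabla^2\Phi\|^2,\qquad u''=\mathbb E\big[\|\nabla^3\Phi\|^2-2\gamma\operatorname{tr}\{(\nabla^2\Phi)^3\}\big].\tag{4}
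$$
If $f$ is smooth with bounded derivatives, the derivative of $\Phi(0,0)$ in the direction $\tilde\gamma-\gamma$, for $\tilde\gamma\in\mathcal U$, is $\frac12\int_0^1(\tilde\gamma-\gamma)u\,dt$.

A *spin law* is a finitely supported law $\nu=\sum_jp_j\delta_{z_j}$ on $\mathbb R^d$ with mean $0$ and covariance $I_d$. Given numbers $\ell_j$ and a bounded random vector $h$, take $f(x)=\max_j\{\langle z_j,x\rangle+\ell_j\}$ and put
$$
P_\nu(\gamma,\ell;h)=\mathbb E\Phi(0,h)-\sum_jp_j\ell_j-\frac d2\int_0^1t\gamma(t)\,dt .
$$
This is unchanged when the same constant is added to every $\ell_j$.

Write $P_2(\gamma;h)$ and $P_3(\gamma;h)$ when $\ell=0$ and $\nu$ is uniform on $\{\pm1\}$ or on $\{v_0,v_1,v_2\}$. Let $e_k=\inf_{\mathcal U}P_k(\gamma;0)$. Using the constant controls $z_j$ in (A1) and averaging over $j$ gives
$$
P_k(\gamma;h)\ge\frac d2\int_0^1(1-t)\gamma(t)\,dt.\tag{5}
$$

We quote three results. Each is the zero-temperature limit of the cited free energy statement. In them, $h$ has the empirical law of deterministic vectors $h_1,\dots,h_n$.

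**(G)** *Guerra's bound* (Guerra, 2003; Panchenko, 2018, for vector spins). For all $n$, $\gamma$ and $\ell$, with the maximum taken over the $s$ whose empirical law is $\nu$,
$$
\frac1n\mathbb E\max_s\Big\{H(s)+\sum_i\langle h_i,s_i\rangle\Big\}\le P_\nu(\gamma,\ell;h).
$$
This is the interpolation bound along the path $tI_d$. The fields do not enter the derivative of the interpolation. There is no error term, because the self-overlap is exactly $I_d$.

**(P2)** *Parisi formula for the SK model* (Talagrand, 2011, Chapter 14; Auffinger and Chen, 2017). For a fixed finitely supported law of $h$, in probability,
$$
\frac1n\max_{\sigma\in\{\pm1\}^n}\Big\{H(\sigma)+\sum_ih_i\sigma_i\Big\}\to\mathcal E(h):=\inf_{\mathcal U}P_2(\gamma;h).
$$
In particular $e_2=\mathcal E(0)>0$.

**(P3)** *Parisi formula for the balanced Potts model* (Bates and Sohn, 2024, Theorem 1.3 and Remark 1.9). In probability, $\max_{\Pi_3}H/n\to e_3$. Their Hamiltonian agrees with ours up to scaling and a term independent of $s$, because $\langle v_a,v_b\rangle=3\cdot\mathbf 1\{a=b\}-1$.

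### 2.4 The price of agreeing with the true groups

Let $y,y',y''$ be independent and uniform on $\{v_0,v_1,v_2\}$. We first bound how well such a label can be estimated in Gaussian noise. The bound for $y$ sharpens an inequality that Sly (2011) verified with numerical help.

**Lemma 2.2.** *Let $\zeta=U(y',y'')$, where $U$ is a $d\times4$ matrix with $UU^\top=I_d$. Let $Z$ be an independent standard normal vector in $\mathbb R^d$. For every $w\ge0$,*
$$
\mathbb E\big|\mathbb E[\zeta\mid\sqrt w\,\zeta+Z]\big|^2\le d\,(1-e^{-w}).
$$

*Proof.* First take $\zeta=y$, and call the conditional mean $\hat y$. Put $x_j=\sqrt w\langle v_j,Z\rangle$, so that $\sum_jx_j=0$. The likelihood ratios against pure noise are $L_j=e^{x_j-w}$. Since $|\sum_jL_jv_j|^2=2(\sum_jL_j)^2-6\sum_{i<j}L_iL_j$,
$$
\mathbb E|\hat y|^2=\mathbb E\frac{|\sum_jL_jv_j|^2}{3\sum_jL_j}
=2-2\,\mathbb E\frac{\sum_{i<j}L_iL_j}{\sum_jL_j}
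=2-2e^{-w}\,\mathbb E\frac{\sum_je^{-x_j}}{\sum_je^{x_j}} .
$$
The change $Z\mapsto-Z$ inverts the last ratio, so its mean is at least $1$. By symmetry, $\operatorname{Cov}(\hat y)$ is a multiple of the identity. Hence $\operatorname{Cov}(\hat y)\preceq(1-e^{-w})I_2$.

In general, $\sqrt w\,\zeta+Z$ is the image under $U$ of two independent observations of this kind, one of $y'$ and one of $y''$. By Jensen's inequality the quantity to be bounded is at most $\mathbb E|U(\hat y',\hat y'')|^2\le d(1-e^{-w})$. ∎

The next lemma turns a bound for pure noise into a bound with a field. The gain is larger when $\gamma$ is bounded away from zero.

**Lemma 2.3.** *Let $\nu$ be a spin law and let $\zeta$ be as in Lemma 2.2. Let $\gamma\in\mathcal U$ satisfy $\gamma\ge\gamma_0$, where $\gamma_0\in[0,1]$. Given $\ell$, put $\tilde\ell_j=\ell_j-|z_j|^2/2$. For $0<a\le1$,*
$$
\inf_{\tilde\gamma\in\mathcal U}P_\nu(\tilde\gamma,\tilde\ell;\sqrt a\,\zeta)\le P_\nu(\gamma,\ell;0)+\frac{da}2-\frac d{24}\max\{a^2,\sqrt{\gamma_0}\,a^{3/2}\}.
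$$

*Proof.* By continuity we may take $\gamma$ to be a step function. We first add mass near $t=1$ at negligible cost. Let $\bar\gamma=\gamma+\delta^{-1}\mathbf 1_{[1-\delta,1)}$. For small $\delta$ it equals a constant $m=\delta^{-1}+O(1)$ on $[1-\delta,1)$.

Let $\Phi$ and $\bar\Phi$ correspond to $(\gamma,\ell)$ and $(\bar\gamma,\tilde\ell)$. Bounding a maximum of exponentials by their sum,
$$
\bar\Phi(1-\delta,x)\le\max_j\Big\{\langle z_j,x\rangle+\tilde\ell_j+\frac{m\delta}2|z_j|^2\Big\}+O(1/m)=\Phi(1,x)+O(\delta).
$$
Jensen's inequality gives $\Phi(1,x)\le\Phi(1-\delta,x)$, so $\bar\Phi(0,0)\le\Phi(0,0)+O(\delta)$. The changes in the other two terms of $P_\nu$ are $d/2$ and $-d/2+O(\delta)$. Therefore
$$
P_\nu(\bar\gamma,\tilde\ell;0)\le P_\nu(\gamma,\ell;0)+O(\delta).
$$

Put $b(t)=2\int_0^tr\bar\gamma(r)\,dr$. Since $b(1)>1$, there is $\tau<1$ with $b(\tau)=a$. We now switch the field on gradually. Define
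$$
F(t)=\mathbb E\,\bar\Phi\big(t,\sqrt{b(t)}\,\zeta+W_t\big),\qquad \hat\zeta_t=\mathbb E\big[\zeta\mid\sqrt{b(t)}\,\zeta+W_t\big].
$$
The function $F$ is constant where $b=0$. Elsewhere, (3) and Lemma 2.2 give
$$
F'=-\frac{\bar\gamma}2\mathbb E|\nabla\bar\Phi|^2+\frac{t\bar\gamma}{\sqrt b}\,\mathbb E\langle\nabla\bar\Phi,\hat\zeta_t\rangle
\le\frac{t^2\bar\gamma}{2b}\,\mathbb E|\hat\zeta_t|^2\le\frac d2\,t\bar\gamma\,\rho(b/t),
$$
where $\rho(w)=(1-e^{-w})/w$.

Take $\tilde\gamma=\bar\gamma\mathbf 1_{[\tau,1)}$. The first term of $P_\nu(\tilde\gamma,\tilde\ell;\sqrt a\,\zeta)$ is then $F(\tau)$. Hence
$$
P_\nu(\tilde\gamma,\tilde\ell;\sqrt a\,\zeta)-P_\nu(\bar\gamma,\tilde\ell;0)\le\frac d4\int_0^\tau\{1+\rho(b/t)\}\,db(t).
$$
Since $t\le1$ and $b\ge\gamma_0t^2$, we have $b/t\ge\max\{b,\sqrt{\gamma_0b}\}$. The function $\rho$ is decreasing, and $\rho(w)\le1-w/3$ on $[0,1]$. So the right side is at most
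$$
\frac{da}2-\frac d{12}\int_0^a\max\{b,\sqrt{\gamma_0b}\}\,db .
$$
Integrate and let $\delta\to0$. ∎

## 3 The best partition into three groups

### 3.1 An atom at zero

Gross, Kanter and Sompolinsky (1985) argued, by an expansion near the critical temperature, that a cubic invariant separates the Potts glass from the SK model. We need a version of this effect at zero temperature, where there is no small parameter. We obtain it by comparing the triangle $\{v_j\}$ with its negative.

**Proposition 3.1.** *There is a universal $\gamma_0\in(0,1]$ such that*
$$
e_3=\inf\{P_3(\gamma;0):\gamma\in\mathcal U,\ \gamma\ge\gamma_0\}.
$$

*Proof.* Write $P(\gamma)=P_3(\gamma;0)$ and $f(x)=\max_j\langle v_j,x\rangle$. For $\beta\ge1$ let
$$
f_\beta(x)=\beta^{-1}\log\sum_je^{\beta\langle v_j,x\rangle},\qquad\text{so that}\quad f\le f_\beta\le f+\beta^{-1}\log3 .
$$
Let $P^\beta$ be the functional $P$ with terminal condition $f_\beta$. The set $\{\gamma\in\mathcal U:\gamma\le\beta\}$ is compact in $L^1$, so $P^\beta$ has a minimizer $\gamma_\beta$ on it. We have $P(\gamma_\beta)\to e_3$ as $\beta\to\infty$. It suffices to bound $\gamma_\beta(0)$ from below for large $\beta$.

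From now on $\gamma=\gamma_\beta$, and $\Phi$ solves (3) with terminal condition $f_\beta$. The function $\Phi(t,\cdot)$ has the symmetries of the triangle, so $\nabla\Phi(t,0)=0$. No constant below depends on $\beta$.

*Step 1: bounds on $\gamma$.* By (5), $\gamma(t)\le C(1-t)^{-2}$. So the bounds in (A2) are uniform in $\beta$.

For a constant function $m$ we have $P(m)=m^{-1}\log\mathbb Ee^{mf(W_1)}-m/2$. Its derivative at $m=0$ is $\{\operatorname{Var}f(W_1)-1\}/2$. A calculation in polar coordinates gives
$$
\operatorname{Var}f(W_1)=2+\frac{3\sqrt3}{2\pi}-\frac{27}{4\pi}<1 .
$$
Hence $e_3<P(0)$. Fix $t_1<1$ with $\sqrt{t_1}\,P(0)>e_3$. In (A1), use the control that is $0$ before $t_1$ and $\nabla f(W_{t_1})$ afterwards. It gives
$$
P(\gamma)\ge\sqrt{t_1}\,P(0)-\gamma(t_1)/2 .
$$
Therefore $\gamma(t_1)>c_1>0$ for large $\beta$.

*Step 2: $\partial_1^3\Phi(t,0)\ge c$ for $0\le t\le t_1$.* Put
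$$
D(t,x)=\Phi(t,x)-\Phi(t,-x),\qquad\Psi(t,x)=\tfrac12\{\Phi(t,x)+\Phi(t,-x)\}.
$$
Both $\Phi(t,x)$ and $\Phi(t,-x)$ satisfy the differential equation in (3). Subtracting,
$$
\partial_tD+\tfrac12\Delta D+\gamma\langle\nabla\Psi,\nabla D\rangle=0 .
$$
So $D(r,Y_r)$ is a martingale when $dY_r=\gamma\nabla\Psi(r,Y_r)\,dr+dW_r$.

Consider the sector $S=\{|\arg x|<\pi/6\}$. A point $x\in\partial S$ is orthogonal to $v_1$ or $v_2$. The reflection in the axis of that vertex maps $x$ to $-x$, so $D=0$ on $\partial S$.

Inside $S$, the numbers $x_j=\beta\langle v_j,x\rangle$ sum to zero and have signs $+,-,-$. Thus
$$
\sum_j(e^{x_j}-e^{-x_j})=8\prod_j\sinh(x_j/2)>0,
$$
and $D(1,\cdot)>0$ on $S$. Optional stopping gives $D\ge0$ on $[0,1]\times S$.

Next we find a region where $D$ is uniformly positive. By (A1),
$$
0\le\Phi(t,x)-f(x)-\int_t^1\gamma\,dr\le C .
$$
The lower bound uses a constant control $v_j$, and the upper bound uses $\langle v_j,\alpha\rangle-|\alpha|^2/2\le1$. Hence $D(t,x)\ge f(x)-f(-x)-C$. On the positive real axis $f(x)-f(-x)=|x|/\sqrt2$. So there is a fixed closed disc $K\subset S$ on which $D(t,\cdot)\ge1$ for every $t$.

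Choose $R>2$ with $K\subset S_R:=S\cap\{|x|<R\}$, and put $t_2=(1+t_1)/2$. For $t\le t_1$ and $x\in S_R$, optional stopping gives
$$
D(t,x)\ge\mathbb P\big(Y\text{ stays in }S_R\text{ during }[t,t_2],\ Y_{t_2}\in K\ \big|\ Y_t=x\big).\tag{6}
$$

We compare $Y$ with a Brownian motion $W$ started from $x$ at time $t$. By Girsanov's theorem and Itô's formula, the log density of the law of $Y$ is
$$
\int_t^{t_2}\gamma\langle\nabla\Psi,dW\rangle-\frac12\int_t^{t_2}\gamma^2|\nabla\Psi|^2dr=\int_t^{t_2}\gamma(r)\,d\Psi(r,W_r)+O(1).
$$
On paths that stay in $S_R$, the oscillation of $\Psi(r,W_r)$ is bounded by (A2) and (3). Since $\gamma$ is monotone and bounded on $[0,t_2]$, integration by parts shows that the last integral is bounded on these paths. At the cost of a constant factor, we may therefore replace $Y$ by Brownian motion in (6).

On a bounded Lipschitz domain, the Dirichlet heat kernel is at least $c\,\varphi(x)\varphi(x')$ for times in a compact subset of $(0,\infty)$. Here $\varphi$ is the first eigenfunction (Davies and Simon, 1984). For $S_R$, this eigenfunction is a Bessel function of order $3$ in the radius, multiplied by $\cos(3\arg x)$. Consequently
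$$
D(t,(r,0))\ge c\,r^3,\qquad0<r\le1 .
$$
On the other hand $D(t,(r,0))=\frac13\partial_1^3\Phi(t,0)\,r^3+O(r^5)$. Letting $r\to0$ proves the claim.

*Step 3: optimality forces the atom.* By Step 2 and (A2), $\|\nabla^3\Phi(t,\cdot)\|\ge c$ on a fixed ball around the origin, for all $t\le t_1$. The drift of $X$ is bounded on $[0,t_1]$, so $X_t$ lies in this ball with probability at least $c$. The Hessian is also bounded. Thus (4) gives
$$
u''(t)\ge c_2-C_2\gamma(t)\qquad\text{for almost every }t\le t_1 .
$$

Put $\gamma_0=\min\{1,c_1,c_2/(2C_2)\}$, and suppose that $\gamma(0)<\gamma_0$. Then $t_0=\inf\{t:\gamma(t)>\gamma_0\}$ lies in $(0,t_1]$, and $u$ is strictly convex on $[0,t_0]$. By minimality and (A3),
$$
\int_0^1(\tilde\gamma-\gamma)\{u(t)-2t\}\,dt\ge0\qquad\text{for all }\tilde\gamma\in\mathcal U\text{ with }\tilde\gamma\le\beta.\tag{7}
$$
First let $\tilde\gamma$ be $\gamma$ lowered to $\gamma_0$ on $[t_0,t_0+\delta)$. As $\delta\to0$, (7) gives $u(t_0)\le2t_0$. Since $u(0)=0$, strict convexity implies that $u(t)<2t$ on $(0,t_0)$. Now let $\tilde\gamma$ be $\gamma$ raised to $\gamma_0$ on $[0,t_0)$. The integral in (7) is then negative, a contradiction. ∎

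### 3.2 Accuracy of the three-group partition

**Theorem 1.** *Assume the model of Section 2.1, and let $\hat\pi_3$ maximize $B_n$ over partitions into three groups of equal size.*

*(i) If $\lambda\le1$, then $T(\hat\pi_3)\to e_3$ and $\operatorname{ARI}(\hat\pi_3)\to0$ in probability.*

*(ii) If $\lambda=1+\varepsilon$ with $\varepsilon>0$, then with probability tending to one*
$$
T(\hat\pi_3)\le e_3+C\varepsilon^3,\qquad\operatorname{ARI}(\hat\pi_3)\le C\varepsilon^2 .
$$

*Proof.* Let $A$ be a real $2\times2$ matrix with $a:=\|A\|^2/2\in(0,1]$. In complex notation $Az=A_1z+A_2\bar z$, where $|A_1|^2+|A_2|^2=a$.

Write $y=\sqrt2\,\vartheta^j$, with $j$ uniform on $\mathbb Z_3$. Let $r$ be an independent uniform element of $\mathbb Z_3$. The solution of (3) is invariant under rotation by $\vartheta$, so $P_3(\gamma;Ay)=P_3(\gamma;\vartheta^rAy)$ for every $\gamma$. Moreover $r+j$ and $r-j$ are independent and uniform on $\mathbb Z_3$. Hence
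$$
\vartheta^rAy=\sqrt2\,(A_1\vartheta^{r+j}+A_2\vartheta^{r-j})\overset{d}=A_1y'+A_2y''=\sqrt a\,\zeta,
$$
with $\zeta$ as in Lemma 2.2.

All the $|v_j|$ are equal, so the shift from $\ell=0$ to $\tilde\ell$ has no effect. Combining (G), Lemma 2.3 and Proposition 3.1,
$$
\mathbb E\max_{\Pi_3}\{H/n+\langle A,M\rangle\}\le e_3+\tfrac12\|A\|^2-c\|A\|^3 .
$$
The maximum concentrates around its mean, by Gaussian concentration. It is also $\sqrt2$-Lipschitz in $A$. A finite net therefore shows that the same bound holds without the expectation, up to $o_P(1)$, simultaneously for all $\|A\|^2\le2$.

For each partition take $A=M(\pi)$. This gives $H/n+\frac12\|M\|^2+c\|M\|^3\le e_3+o_P(1)$ uniformly. By Lemma 2.1, uniformly over $\Pi_3$,
$$
T\le e_3+\frac{\lambda-1}2\|M\|^2-c\|M\|^3+o_P(1).\tag{8}
$$
The signal term in Lemma 2.1(i) is nonnegative, so (P3) gives $T(\hat\pi_3)\ge e_3-o_P(1)$. With (8), this forces
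$$
\|M(\hat\pi_3)\|\le\frac{(\lambda-1)_+}{2c}+o_P(1).
$$
Both claims now follow from (2) and (8). ∎

## 4 The best partition into two groups

### 4.1 Unequal group sizes

The search over $\Pi_2$ may choose any group sizes. We first show that unequal sizes give no advantage on pure noise. The idea of cutting the Parisi functional at the squared magnetization comes from the TAP approach of Chen, Panchenko and Subag (2023).

**Lemma 4.1.** *For every two-point spin law $\nu$ on $\mathbb R$, $\;\inf_{\gamma,\ell}P_\nu(\gamma,\ell;0)\le e_2$.*

*Proof.* For some $m\in(-1,1)$, with $q=m^2$, the law $\nu$ gives mass $(1\pm m)/2$ to the points $(\pm1-m)/\sqrt{1-q}$. The case $q=0$ is immediate, so let $q>0$.

Fix $\gamma\in\mathcal U$ and let $\Phi$ solve (3) with $f(x)=|x|$. Let $x_0$ minimize $\Phi(q,x)-mx$, and call the minimum $\phi$. Put $I(t)=\int_q^t\gamma$. The function
$$
\Psi(t,x)=\Phi\big(t,x+x_0+mI(t)\big)-m(x+x_0)-qI(t)/2
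$$
satisfies the differential equation in (3) on $[q,1]$, and $\Psi(q,0)=\phi$. Its terminal value has the form $\max_\pm\{(\pm1-m)x+\ell_\pm\}$. Under the weights $(1\pm m)/2$, the numbers $\ell_\pm$ have mean $qI(1)/2$.

The rescaled function $(1-q)^{-1}\Psi(q+(1-q)t,\sqrt{1-q}\,x)$ solves (3) for the law $\nu$, with coefficient $(1-q)\gamma(q+(1-q)t)$. Evaluating $P_\nu$ at this choice gives
$$
(1-q)\inf P_\nu\le\phi-\frac12\int_q^1t\gamma\,dt .
$$

Since $\Phi$ is even in $x$, we also have $\Phi(q,x)\ge\phi+\sqrt q\,|x|$. So $q^{-1}\{\Phi(qt,\sqrt q\,x)-\phi\}$ solves (3) with coefficient $q\gamma(qt)$ and a terminal value at least $|x|$. By monotonicity,
$$
q\,e_2\le\Phi(0,0)-\phi-\frac12\int_0^qt\gamma\,dt .
$$
Adding the two bounds gives $(1-q)\inf P_\nu+qe_2\le P_2(\gamma;0)$. Take the infimum over $\gamma$. ∎

### 4.2 Response to a weak signal

We use the following result (H.-B. Chen, 2026, Theorem 1.3, Proposition 3.2 and Lemmas 3.1 and 3.4; see also OpenAI, 2026).

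**(S)** The value $e_2$ equals $P_2(\gamma_*;0)$ for an integrable nondecreasing function $\gamma_*$. This function is smooth on $[0,1)$ and vanishes at $0$. Let $\Phi$ and $X$ be its solution and diffusion, with $X_0=0$. For all $t<1$,
$$
\mathbb E\,\Phi_x(t,X_t)^2=t,\qquad\Phi_{xx}(t,\cdot)>0,\qquad\Phi_{xxx}(t,x)\le0\ \text{ for }x>0 .
$$
Properties (A1), (A2) and (4) remain valid for such integrable coefficients.

**Lemma 4.2.** *There is $a_0>0$ with the following property. If $\mathbb Eh^2=a\le a_0$ and $|h|\le2\sqrt a$, then*
$$
\mathcal E(h)\ge e_2+a/2-Ca^{5/3}.
$$

*Proof.* We may assume $a>0$. Let $\Phi$ and $X$ be as in (S).

*Step 1: behaviour at the origin.* By (S) and (4),
$$
\mathbb E\Phi_{xx}^2=1,\qquad2\gamma_*\mathbb E\Phi_{xx}^3=\mathbb E\Phi_{xxx}^2 ,
$$
where the derivatives are evaluated at $(t,X_t)$. In particular $\Phi_{xx}(0,0)=1$.

The odd function $w=\Phi_{xxx}$ satisfies
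$$
w_t+\tfrac12w_{xx}+\gamma_*\Phi_xw_x+3\gamma_*\Phi_{xx}w=0 .
$$
It is nonpositive for $x>0$. It does not vanish identically at any time, because $\Phi_{xx}$ is positive and integrable. Hopf's lemma gives $\kappa:=\Phi_{xxxx}(0,0)<0$. Hence $\gamma_*(t)\sim\kappa^2t/2$ as $t\to0$.

For $t\le1/4$, it follows from this and (A2) that
$$
|X_t-W_t|\le Ct^2,\qquad\Phi_x(t,x)=x+O\big(|x|(t+x^2)\big).\tag{9}
$$
Thus $\mathbb E(X_t-\Phi_x)^2=O(t^3)$. Itô's formula gives $\mathbb EX_t^2=t+O(t^3)$. Since $\mathbb E\Phi_x^2=t$, we obtain $\mathbb E[X_t\Phi_x]=t+O(t^3)$.

For small $a$ we can therefore choose $\tau\le1/4$, with $\tau\asymp a^{1/3}$, such that
$$
\frac a2=\int_0^\tau\gamma_*\,\mathbb E[X_t\Phi_x]\,dt=\int_0^\tau t\gamma_*\,dt+O(\tau^5).\tag{10}
$$

*Step 2: comparison at time $\tau$.* Take $h$ independent of $W$. We claim that, for every even function $\psi$ with bounded fourth derivative,
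$$
|\mathbb E\psi(h+W_\tau)-\mathbb E\psi(X_\tau)|\le C\tau^5\|\psi''''\|_\infty.\tag{11}
$$
It suffices to treat $\|\psi''''\|_\infty\le1$. Put $\psi_t(x)=\mathbb E\psi(x+W_{\tau-t})$. Taylor's formula and Itô's formula give
$$
\mathbb E\psi(h+W_\tau)=\psi_0(0)+\frac a2\psi_0''(0)+O(a^2),\qquad
\mathbb E\psi(X_\tau)=\psi_0(0)+\int_0^\tau\gamma_*\,\mathbb E[\Phi_x\,\psi_t'(X_t)]\,dt .
$$
Let $r_t(x)=\psi_t'(x)-\psi_0''(0)x$. Since $\psi_0''(0)=\mathbb E\psi_t''(W_t)$, we have
$$
r_t(0)=0,\qquad|r_t'(x)|\le C(t+x^2),\qquad\mathbb E[W_tr_t(W_t)]=t\,\mathbb Er_t'(W_t)=0 .
$$
By (9), $\mathbb E[\Phi_x\,r_t(X_t)]=O(t^3)$. Integrating against $\gamma_*(t)\le Ct$ and using (10) proves (11).

*Step 3: a nearly optimal martingale.* Put $\gamma_\tau=\gamma_*\mathbf 1_{[\tau,1)}$. Let $\alpha$ be the optimal control in (A1) for $\gamma_\tau$, started from $h$, and let $u_h(t)=\mathbb E\alpha_t^2$. The associated diffusion equals $h+W_t$ up to time $\tau$ and follows the equation of $X$ afterwards. We claim that
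$$
|u_h(t)-t|\le C\tau^5(1-t)\quad(t\ge\tau),\qquad u_h(t)\ge t-C\tau^5\quad(t<\tau).\tag{12}
$$

For $r\le t$ put $Q_{r,t}(x)=\mathbb E[1-\Phi_x(t,X_t)^2\mid X_r=x]$. This function is even and nonnegative. By (S) and (11), the first claim follows once we show that $\|Q_{\tau,t}''''\|_\infty\le C(1-t)$. For $t\le3/4$ this follows from (A2).

Let $t>3/4$. The function $Q_{3/4,t}$ is nonincreasing in $|x|$. Indeed, $1-\Phi_x^2$ has this property, and two copies of the diffusion $|X|$ can be coupled to agree after they meet. The drift of $X$ is bounded on $[0,3/4]$. So its transition density from time $1/2$ to time $3/4$ is bounded above, and the density of $X_{3/4}$ is bounded below on $[-1,1]$. It follows that
$$
\|Q_{1/2,t}\|_\infty\le C\int_{-1}^1Q_{3/4,t}\,dx\le C\,\mathbb EQ_{3/4,t}(X_{3/4})=C(1-t).
$$
Parabolic smoothing on $[\tau,1/2]$ gives $\|Q_{\tau,t}''''\|_\infty\le C\|Q_{1/2,t}\|_\infty$. This proves the first claim.

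For $t<\tau$, Jensen's inequality and (11) give
$$
u_h'(t)\le\mathbb E\,\Phi_{xx}(\tau,h+W_\tau)^2\le1+C\tau^5 .
$$
Integrating backwards from $\tau$ proves the second claim.

*Step 4: conclusion.* Itô's formula and (S) give $\mathbb E\Phi(\tau,X_\tau)=\Phi(0,0)+\frac12\int_0^\tau t\gamma_*\,dt$. By (10) and (11),
$$
P_2(\gamma_\tau;h)=\mathbb E\Phi(\tau,h+W_\tau)-\frac12\int_\tau^1t\gamma_*\,dt=e_2+\frac a2+O(\tau^5).
$$

For any $\gamma\in\mathcal U$, use $\alpha$ as a control in (A1), together with the inequality $|x|\ge\alpha_1x$. This gives
$$
P_2(\gamma;h)\ge\mathbb E[\alpha_1(h+W_1)]+\frac12\int_0^1\gamma\,(u_h-t)\,dt .
$$
Equality holds for $\gamma_\tau$, because $\alpha$ is then optimal and $\alpha_1$ is the sign of the endpoint of the diffusion. Subtracting and using (12),
$$
P_2(\gamma;h)\ge P_2(\gamma_\tau;h)-C\tau^5\int_0^1(1-t)(\gamma+\gamma_*)\,dt .
$$
In the infimum that defines $\mathcal E(h)$ we may assume $P_2(\gamma;h)\le P_2(0;h)$. The last integral is then bounded, by (5). Since $\tau^5\asymp a^{5/3}$, the lemma follows. ∎

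### 4.3 Accuracy of the two-group partition

**Theorem 2.** *Assume the model of Section 2.1, and let $\hat\pi_2$ maximize $B_n$ over partitions into two groups of sizes at least $2$.*

*(i) If $\lambda\le1$, then $T(\hat\pi_2)\to e_2$ and $\operatorname{ARI}(\hat\pi_2)\to0$ in probability.*

*(ii) If $\lambda=1+\varepsilon$ with $0<\varepsilon\le1$, then with probability tending to one*
$$
T(\hat\pi_2)\ge e_2+c\,\varepsilon^{5/2},\qquad\operatorname{ARI}(\hat\pi_2)\ge c\,\varepsilon^{3/2}.
$$

*Proof.* *Upper bound on $T$.* Fix the group sizes and a $1\times2$ matrix $A$ with $0<\|A\|\le1$. The variable $\zeta=Ay/\|A\|$ has the form required in Lemma 2.2. By (G), Lemma 4.1, and Lemma 2.3 with $\gamma_0=0$,
$$
\mathbb E\max\{H/n+\langle A,M\rangle\}\le e_2+\tfrac12\|A\|^2-\tfrac1{24}\|A\|^4 .
$$
Every $H(s)$ has variance $n/2$, so the maximum exceeds its mean by $\delta$ with probability at most $e^{-n\delta^2}$. Take a union bound over the group sizes and over a finite net of matrices $A$. Arguing as for (8), we obtain, uniformly over $\Pi_2$,
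$$
T\le e_2+\frac{\lambda-1}2\|M\|^2-\frac1{24}\|M\|^4+o_P(1).\tag{13}
$$

*Lower bound on $\max T$.* Let $\mathbf u$ be a unit eigenvector of $\Lambda$ with eigenvalue $\lambda$. For $0\le a\le a_0$, put $h_i=\sqrt a\,\langle\mathbf u,y_i\rangle$. We add a constant field in order to make the SK maximizer balanced.

The function $r\mapsto\mathcal E(h+r)$ is convex and at least $|r|$, so it has a minimizer $r_*$. By (5) and (A2), near $r_*$ it is an infimum of functions with uniformly bounded second derivatives. A convex function with this property is differentiable. Its derivative at $r_*$ is therefore zero.

Let $\sigma$ maximize $H(\sigma)+\sum_i(h_i+r_*)\sigma_i$ over $\{\pm1\}^n$. The mean $n^{-1}\sum_i\sigma_i$ is a subgradient in $r$ of the normalized maximum. By (P2) and convexity, it tends to zero in probability. So the partition defined by $\sigma$ has a code $s$ with $|s-\sigma|=o_P(\sqrt n)$. Since $\|J\|_{\rm op}=O_P(\sqrt n)$,
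$$
\max_{\Pi_2}\{H/n+\sqrt a\,M\mathbf u\}\ge\mathcal E(h+r_*)-o_P(1).
$$

For the terminal condition $|x|$, every solution of (3) is even and convex in $x$. Multiplying a field by a number in $[0,1]$ therefore cannot increase $\mathcal E$. When $a=0$ this gives $\mathcal E(h+r_*)\ge e_2$. When $a>0$, the field $\sqrt{a/(a+r_*^2)}\,(h+r_*)$ satisfies the hypotheses of Lemma 4.2. In both cases
$$
\max_{\Pi_2}\{H/n+\sqrt a\,M\mathbf u\}\ge e_2+a/2-Ca^{5/3}-o_P(1).\tag{14}
$$

Taking $a=0$ and using Lemma 2.1 gives $T(\hat\pi_2)\ge e_2-o_P(1)$. Together with (13) and (2), this proves (i).

For (ii), note that
$$
\tfrac12\operatorname{tr}(M\Lambda M^\top)\ge\tfrac\lambda2(M\mathbf u)^2\ge\sqrt a\,M\mathbf u-\frac a{2\lambda}.
$$
By (14) and Lemma 2.1,
$$
T(\hat\pi_2)\ge e_2+a\varepsilon/4-Ca^{5/3}-o_P(1).
$$
Take $a$ to be a small constant multiple of $\varepsilon^{3/2}$. This gives $T(\hat\pi_2)\ge e_2+c\varepsilon^{5/2}$ with probability tending to one. Then (13) gives $\|M(\hat\pi_2)\|^2\ge c\varepsilon^{3/2}$.

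*Group sizes.* Let $\operatorname{Ent}$ denote binary entropy. At most $e^{n\operatorname{Ent}(p)}$ partitions have a group of proportion at most $p\le1/2$. On these partitions $\max H/n\le\sqrt{\operatorname{Ent}(p)}+o_P(1)$. They also satisfy $\|M\|^2\le8p$, because $\|M\|\le\sqrt2\,n^{-1}\sum_i|s_i|$.

Since $\lambda\le2$, Lemma 2.1 shows that they all have $T\le\sqrt{\operatorname{Ent}(p)}+8p+o_P(1)$. Choose a universal $p=p_0$ with $\sqrt{\operatorname{Ent}(p_0)}+8p_0<e_2$. Then both groups of $\hat\pi_2$ have proportion at least $p_0$, with probability tending to one. By (2),
$$
\operatorname{ARI}(\hat\pi_2)\ge p_0\|M(\hat\pi_2)\|^2-O(1/n),
$$
which completes the proof. ∎

## 5 Finding correct clusters: nested versus non-nested

Call a three-group partition *nested* if it is obtained by splitting one group of $\hat\pi_2$ in two. The second split may depend on the data in any way.

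**Theorem 3.** *There are universal constants $c,C>0$ with the following property. Assume the model of Section 2.1, with three true groups of equal size and $\lambda=1+\varepsilon$, where $0<\varepsilon\le1$. Then, with probability tending to one,*
$$
\operatorname{ARI}(\hat\pi_3)\le C\varepsilon^2\qquad\text{and}\qquad\min_{\pi\ \mathrm{nested}}\operatorname{ARI}(\pi)\ge c\,\varepsilon^{3/2}.
$$
*In particular, if $\varepsilon<(c/C)^2$, then with probability tending to one every nested partition is more accurate than the best partition into three groups of equal size.*

*Proof.* The first bound is Theorem 1. Splitting group $a$ writes the vector $(p_{ag}-p_a/3)_g$ as a sum $x+x'$, and $|x|^2+|x'|^2\ge|x+x'|^2/2$. So the numerator of the ARI in (2) loses at most a factor $2$. The denominator does not increase. Now apply Theorem 2(ii). ∎

The result holds for every configuration of the three means. This includes the collinear configuration simulated by Bello, Valk and Cybis (2021), in which each coordinate has variance one and the group means are $0$, $m$ and $2m$. With equal group sizes, that design has $\lambda=\frac23m^2\sqrt{nL}$.

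This quantity exceeds $4$ for all values of $(m,n,L)$ in their ARI tables, and their comparison with the nested method measures exact recovery at small $n$. So their findings and Theorem 3 concern different regimes.

The maximized statistics are ordered in the same way as the accuracies. Under homogeneity they converge to $e_2$ and $e_3$. At $\lambda=1+\varepsilon$ with $\varepsilon\le1$, the two-group maximum rises by at least $c\varepsilon^{5/2}$. The equal-size three-group maximum rises by at most $C\varepsilon^3$.

## 6 Discussion

Near the threshold, the maximizer of $B_n$ is determined mostly by noise. Its accuracy depends on how much of the noise optimum must be given up to agree with the truth. Both searches pay at least $\|M\|^2/2$, and the signal repays at most $\lambda\|M\|^2/2$. For two groups the additional cost can be kept to order $\|M\|^{10/3}$. For three equal groups it is at least of order $\|M\|^3$. The reason is that a triangle, unlike a pair of opposite points, differs from its negative. This forces the atom of Proposition 3.1.

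The results have the following limits.

- The three-group search is restricted to equal sizes. The method of Bello, Valk and Cybis also visits unequal sizes, and we have not proved a three-group analogue of Lemma 4.1.
- We study exact or asymptotically exact maximizers, with no significance screening and no analysis of local search.
- The limit $n\to\infty$ is taken at fixed $\varepsilon$, and the constants are not explicit.
- The statements about $T$ are first-order limits. They do not determine the power of a test calibrated at the scale of its fluctuations.

Theorem 1 is only an upper bound. It remains open whether three-group maximum likelihood recovers anything at all immediately above $\lambda=1$.
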